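# Model Checking Nested Only Believing over Finite Vocabularies Is in the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over belief bases with finite vocabularies, model checking the language of believing at least and believing at most is PSPACE-complete, but the lower bound makes no use of only believing. We show that if only believing is the sole implicit belief operator, the problem is in $\Delta^p_3$, whatever the nesting depth. With two agents it is $\Delta^p_3$-hard, under deterministic reductions if subformulas may be shared and under randomized reductions otherwise. With sharing and a fixed number $n\ge2$ of agents, we classify all finite sets of connectives defined at modal depth one from an agent's "at least" and "at most" operators. Model checking either takes a constant number of NP queries or is complete for $\Delta^p_2$, $\Delta^p_3$ or PSPACE. The upper bound for only believing extends to Kripke models given by circuits and, for belief bases and formulas without sharing, to private belief expansion.

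## 1 Introduction

Only knowing was introduced by Levesque [11] to describe the entire content of a knowledge base, and was later generalized to many agents [7, 2]. Its interpretation requires a model that contains every relevant possibility. Lorini [14, 15] showed that belief bases give a compact definition of such a model. On this basis, de Lima, Lorini and Schwarzentruber [13] built a model checker for multi-agent only believing, in which each agent draws its explicit beliefs from a finite vocabulary. They define only believing as the conjunction of believing *at least* and believing *at most*, and prove that model checking is PSPACE-complete.

Their lower bound comes from the fragment with "at least" operators alone. The same holds for the later framework for cognitive attitudes [12], and ordinary knowledge operators also suffice for PSPACE-hardness over symbolic structures [1]. These results do not tell us what only believing itself costs. One might expect it to be as hard as ordinary belief, since its definition contains an "at least" operator and the QBF translation of [13] opens new quantifier blocks at each level of nesting.

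Two earlier results place related operators in the polynomial hierarchy. Rosati [17] proved that propositional reasoning about only knowing lies at its second level, for a single introspective agent. Gottlob [6] analyzed nested validity operators through trees and acyclic graphs of NP queries. In both settings a modal subformula has the same truth value at all worlds of a model. Here its truth value varies over exponentially many belief bases.

In this paper, we determine the cost of only believing in the models of [13]. The number $n\geq2$ of agents is fixed. Our contribution is threefold.

- Model checking formulas whose only implicit belief operator is only believing is in $\Delta^p_3$. It is therefore not PSPACE-hard unless the polynomial hierarchy collapses. The bound also holds for Kripke models given by circuits. To our knowledge, the best previous bound was PSPACE.
- The bound is tight. Hardness holds under deterministic reductions when subformulas may be shared, and under randomized reductions when formulas are strings.
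- With sharing, we classify all finite sets of connectives defined at modal depth one from an agent's "at least" and "at most" operators. In particular, every such connective is either definable from only believing, believing at most and the universal modality, or is PSPACE-hard by itself.

*Outline.* Section 2 recalls the semantics and Section 3 gives an example. Section 4 presents the algorithm. Section 5 proves lower bounds and the classification, and Section 6 treats only believing without sharing. Sections 7 and 8 extend the upper bound to symbolic models and to belief expansion. Section 9 concludes.

## 2 Language and semantics

The definitions of states, models and truth are those of [13].

### 2.1 Semantics

Let $\mathit{Atm}$ be a countably infinite set of atoms and let $\mathit{Agt}=\{1,\dots,n\}$. The language of explicit belief is
$$\mathcal L_0:\qquad \alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha .$$

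**Definition 1 (State).** A state $S=((B_i)_{i\in \mathit{Agt}},V)$ consists of belief bases $B_i\subseteq\mathcal L_0$ and a valuation $V\subseteq \mathit{Atm}$. We put $S\models p$ iff $p\in V$, and $S\models\triangle_i\alpha$ iff $\alpha\in B_i$. Boolean connectives are classical.

**Definition 2 (Universal context).** A vocabulary profile is a tuple $\Gamma=(\Gamma_i)_{i\in \mathit{Agt}}$ of finite subsets of $\mathcal L_0$. The set $\mathbf S_\Gamma$ consists of all states with $B_i\subseteq\Gamma_i$ for every $i$. For $B\subseteq\mathcal L_0$, we write $\|B\|$ for the set of states in $\mathbf S_\Gamma$ that satisfy all of $B$.

The states that agent $i$ considers possible are those in $\|B_i\|$.

### 2.2 Language

The full language is
$$\mathcal L:\qquad \varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid\Box^c_i\varphi\mid\Box^o_i\varphi\mid\mathsf U\varphi .$$

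**Definition 3 (Satisfaction relation).** Fix $\Gamma$ and let $\|\varphi\|=\{S\in\mathbf S_\Gamma:S\models\varphi\}$. Then
$$\begin{aligned}
S\models\Box_i\varphi&\iff\|B_i\|\subseteq\|\varphi\|, &\qquad S\models\Box^o_i\varphi&\iff\|B_i\|=\|\varphi\|,\\
S\models\Box^c_i\varphi&\iff\|\neg\varphi\|\subseteq\|B_i\|, & S\models\mathsf U\varphi&\iff\|\varphi\|=\mathbf S_\Gamma .
\end{aligned}$$

The formulas $\Box_i\varphi$, $\Box_i^c\neg\varphi$ and $\Box_i^o\varphi$ say that $i$ believes at least, at most and only $\varphi$. Note that $\Box_i^o\varphi$ is equivalent to $\Box_i\varphi\wedge\Box^c_i\neg\varphi$, and $\mathsf U\varphi$ to $\Box_i\varphi\wedge\Box_i^c\varphi$. We take these two operators as primitive in order to speak of fragments. For a set $\mathcal F$ of operators, $\mathcal L(\mathcal F)$ is the closure of $\mathcal L_0$ under Boolean connectives and the operators in $\mathcal F$, indexed by any agent.

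A formula may be given as a *string*, or in *shared form*, that is, as a circuit in which each subformula is stored once. Upper bounds for shared form apply to strings, and lower bounds for strings apply to shared form.

The next definition measures nesting, but restarts the count at every modality other than $\Box_i$.

**Definition 4 (Rank).** The formulas $\alpha$, $\Box^c_i\varphi$ and $\mathsf U\varphi$ have rank $0$, and $\Box^o_i\varphi$ has rank $1$. A Boolean combination has the largest rank of its components. The rank of $\Box_i\varphi$ is that of $\varphi$ plus one. The fragment $\mathcal L^{(k)}$ consists of the formulas all of whose subformulas have rank at most $k$.

Thus $\mathcal L^{(0)}=\mathcal L(\Box^c,\mathsf U)$ and $\mathcal L(\Box^o,\Box^c,\mathsf U)\subseteq\mathcal L^{(1)}$.

## 3 Example

Agents 1 and 2 sit on a committee. Let $p$ mean that a candidate was admitted, and $q$ that agent 1 voted for her. Take
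$$\Gamma_2=\{p,q\},\qquad\Gamma_1=\{\triangle_2p,\ \neg\triangle_2q\}.$$
The formula $\Box_2^op$ holds exactly when $B_2=\{p\}$, so $\|\Box^o_2p\|=\|\Gamma_1\|$. Consequently $\Box_1^o\Box_2^op$ is equivalent over $\mathbf S_\Gamma$ to $\Box_1(\triangle_2p\wedge\neg\triangle_2q)$.

Now remove $\neg\triangle_2q$ from $\Gamma_1$. No base of agent 1 defines $\|\Box_2^op\|$ any longer, and $\Box_1^o\Box_2^op$ is false everywhere.

In both cases the nesting disappears. The reason is general: if an agent can only believe $\varphi$, then $\varphi$ is equivalent to a conjunction of vocabulary formulas.

## 4 Model checking

We study the following problem.

> **input:** a vocabulary profile $\Gamma$, a finite state $S_0\in\mathbf S_\Gamma$ and a formula $\varphi_0$;
> **output:** whether $S_0\models\varphi_0$.

A state is encoded by one bit for each atom of the input and one bit for each pair $(i,\alpha)$ with $\alpha\in\Gamma_i$. Other atoms do not affect truth. Recall that $\Delta^p_{k+1}$ is polynomial time with a $\Sigma_k^p$ oracle.

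For a formula $\varphi$ and a set $C\subseteq\Gamma_i$, let
$$\mathit{Th}_i(\varphi)=\{\alpha\in\Gamma_i:\|\varphi\|\subseteq\|\alpha\|\},\qquad \mathit{sub}_i(C)=\bigwedge_{\alpha\in\Gamma_i\setminus C}\neg\triangle_i\alpha .$$

**Proposition 1.** *Let $C=\mathit{Th}_i(\varphi)$. Over $\mathbf S_\Gamma$:*

1. *$\Box_i^c\neg\varphi$ is equivalent to $\mathit{sub}_i(C)$;*
2. *$\Box_i^o\varphi$ is equivalent to $\mathit{sub}_i(C)\wedge\Box_i\bigwedge C$ if $\|C\|\subseteq\|\varphi\|$, and to $\bot$ otherwise.*

*Proof.* Since $B_i\subseteq\Gamma_i$, we have $\|\varphi\|\subseteq\|B_i\|$ iff $B_i\subseteq C$. This proves item 1. If $\|B_i\|=\|\varphi\|$, then $B_i\subseteq C$, so $\|C\|\subseteq\|B_i\|=\|\varphi\|$. Hence $\Box_i^o\varphi$ is false everywhere unless $\|C\|\subseteq\|\varphi\|$. When this inclusion holds, $\|C\|=\|\varphi\|$. Then $\Box_i\bigwedge C$ expresses $\|B_i\|\subseteq\|\varphi\|$, and $\mathit{sub}_i(C)$ expresses the converse. ∎

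Figure 1 applies these equivalences from the inside out. The test `sat(ψ)` asks whether $\|\psi\|\ne\emptyset$. Results are stored, so that each subformula is processed once.

```
function flat(φ)
  match φ
    case α:        return α
    case ¬ψ:       return ¬flat(ψ)
    case ψ1 ∧ ψ2:  return flat(ψ1) ∧ flat(ψ2)
    case □_i ψ:    return □_i flat(ψ)
    case U ψ:      if sat(¬flat(ψ)) return ⊥ else return ⊤
    case □_i^c ψ:  C := {α ∈ Γ_i : not sat(¬flat(ψ) ∧ ¬α)}
                   return sub_i(C)
    case □_i^o ψ:  C := {α ∈ Γ_i : not sat(flat(ψ) ∧ ¬α)}
                   if sat(⋀C ∧ ¬flat(ψ)) return ⊥
                   return sub_i(C) ∧ □_i ⋀C
```
**Fig. 1.** Elimination of $\Box^o_i$, $\Box^c_i$ and $\mathsf U$.

**Theorem 1.** *For each fixed $k\ge0$, model checking $\mathcal L^{(k)}$-formulas in shared form is in $\Delta^p_{k+2}$. In particular, model checking $\mathcal L(\Box^o,\Box^c,\mathsf U)$-formulas is in $\Delta_3^p$.*

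*Proof.* First consider $\mathcal L(\Box)$-formulas with at most $d$ nested boxes. We show by induction on $d$ that truth at a given state is in $\Delta^p_{d+1}$. For $d=0$ this is circuit evaluation. For $d>0$, each outermost box quantifies universally over a $\Delta^p_d$ predicate, so it is a $\Pi^p_d$ query, and there are polynomially many such boxes. It follows that `sat` is in $\Sigma^p_{d+1}$ for these formulas.

By Proposition 1, $\mathrm{flat}(\psi)$ is equivalent to $\psi$ over $\mathbf S_\Gamma$. It belongs to $\mathcal L(\Box)$, and its box depth is at most the rank of $\psi$. In the last three cases of the algorithm, the size of the result is polynomial in that of $\Gamma$, independently of the argument. So the algorithm runs in polynomial time with a $\Sigma^p_{k+1}$ oracle. The same oracle suffices to evaluate $\mathrm{flat}(\varphi_0)$ at $S_0$. ∎

## 5 Lower bounds and classification

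Let $\Phi(x)$ be a prenex QBF with free variables $x=x_1\dots x_m$ and $k$ alternating quantifier blocks, the first being universal. Let $W\subseteq\{0,1\}^m$ be its set of models. The problem $\mathrm{MAX}_k$ asks whether $W$ has a lexicographically largest element $w$ with $w_m=1$. It is $\Delta^p_{k+2}$-complete for every $k\geq0$ [9, 10]. For this problem we may assume $0^m\in W$, by adding a disjunct to the matrix.

We treat QBF variables as atoms and write $x(S)$ for the value of $x$ at $S$. Vocabularies that we do not specify are empty.

### 5.1 Connectives

**Definition 5 (Connective).** A connective $\heartsuit$ of arity $r\geq1$ is a Boolean combination of expressions $\Box\beta$ and $\Box^c\beta$, where each $\beta$ is a Boolean combination of placeholders $\xi_1,\dots,\xi_r$. The formula $\heartsuit_i(\varphi_1,\dots,\varphi_r)$ is interpreted by substituting the arguments and indexing all modalities by $i$.

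Given the arguments, the *color* of a state is the vector in $T=\{0,1\}^r$ of their truth values there. A *profile* is a pair of subsets of $T$, not both empty. The profile of agent $i$ at a state is $(I,O)$, where $I$ is the set of colors occurring in $\|B_i\|$ and $O$ is the set of those occurring in $\mathbf S_\Gamma\setminus\|B_i\|$. Now $\Box\beta$ holds iff all colors in $I$ satisfy $\beta$, and $\Box^c\beta$ holds iff all colors in $O$ do. So a connective amounts to a Boolean function $f$ on profiles.

**Definition 6 (Types of connectives).** A connective is *degenerate* if $f(I,O)$ depends only on which of $I$ and $O$ are empty. It is of *at-most type* if
$$f(I,O)=f(I\cup O,O)\tag{$*$}$$
for all profiles. It is of *only type* if $(*)$ holds for all profiles with $I\cap O\neq\emptyset$.

Each of the first two properties implies the third. The operators $\Box^c$ and $\mathsf U$ are of at-most type. The operator $\Box^o$ is of only type, and violates $(*)$ at $(\emptyset,\{0\})$. The operator $\Box$ violates $(*)$ at $(\{1\},\{0,1\})$. None of the four is degenerate.

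**Proposition 2.** *A connective of at-most type is equivalent to a Boolean combination of expressions $\Box^c\beta$ and $\mathsf U\beta$. A connective of only type is equivalent to a Boolean combination of expressions $\Box^c\beta$, $\mathsf U\beta$ and $\Box^o\beta$.*

*Proof.* Let $\beta_t$ describe the color $t$. Then $\neg\Box^c\neg\beta_t$ expresses $t\in O$, and $\neg\mathsf U\neg\beta_t$ expresses $t\in I\cup O$. This proves the first claim. For the second, $I\cap O=\emptyset$ is expressed by $\bigvee_{T'\subseteq T}\Box^o\bigvee_{t\in T'}\beta_t$. If this holds, we recover $I$ as $(I\cup O)\setminus O$. If it fails, we use $(*)$. ∎

### 5.2 Encoding quantifiers

Given a finite nonempty set $G$ of *tags*, reserve fresh atoms and fix a surjection from their valuations onto $G$. Every state then has a tag. A formula is *tag-free* if changing the values of these atoms at a state never changes its truth value there. In particular, $\triangle_i\alpha$ and $\heartsuit_i(\dots)$ are tag-free, since they depend only on $B_i$.

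Let $c:G\times\{0,1\}\to T$ and let $\psi$ be a formula. There are Boolean combinations $\varphi_1,\dots,\varphi_r$ of $\psi$ and the tag atoms under which each state has color $c(\text{tag},\text{value of }\psi)$. We write $\heartsuit_i[c,\psi]$ for $\heartsuit_i(\varphi_1,\dots,\varphi_r)$. For fixed $c$, this adds a constant number of subformulas to $\psi$.

**Proposition 3.** *Let $\heartsuit$ be nondegenerate. There are tags, a propositional formula $\iota$ and a construction $\mathsf E\psi$ of the form $\heartsuit_1[c,\psi]$ or $\neg\heartsuit_1[c,\psi]$ with the following property. If $\Gamma_1=\{\iota\}$ and $\psi$ is tag-free, then at every state in $\|\triangle_1\iota\|$, the formula $\mathsf E\psi$ holds iff $\|\psi\|\ne\emptyset$.*

*Proof.* There are two profiles with the same empty components and different values of $f$. Their componentwise union differs in value from one of them. So we obtain profiles with $I\subseteq I'$, $O\subseteq O'$, the same empty components, and $f(I,O)\ne f(I',O')$. Choose maps $\rho_{\mathit{in}}:I'\to I$ and $\rho_{\mathit{out}}:O'\to O$ that fix $I$ and $O$ pointwise.

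Let $G=(\{\mathit{in}\}\times I')\cup(\{\mathit{out}\}\times O')$, and let $\iota$ say that the tag begins with $\mathit{in}$. Put $c((d,t),1)=t$ and $c((d,t),0)=\rho_d(t)$. Suppose $B_1=\{\iota\}$. If $\|\psi\|=\emptyset$, the profile is $(I,O)$. Otherwise every tag occurs at some $\psi$-state, and the profile is $(I',O')$. We choose the sign that makes $\mathsf E\psi$ true on the latter. ∎

Given $\Gamma_2$, say that a formula $\omega$ *represents* $W$ if, whatever the other vocabularies, its truth at $S$ depends only on $x(S)$ and $B_2$, and $\{x(S):S\in\|\omega\|\}=W$. When $k=0$, the formula $\Phi$ itself represents $W$.

**Proposition 4.** *Let $\heartsuit$ violate $(*)$ at $(I,O)$. Given $\Phi$ with $k\ge1$ blocks, where $k=1$ or $I\cap O\ne\emptyset$, one can compute in polynomial time a vocabulary $\Gamma_2$ and a formula $\omega\in\mathcal L(\heartsuit)$ in shared form that represents $W$. The connective is nested $k$ times in $\omega$. If $\heartsuit$ is unary, $\omega$ can be produced as a string.*

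*Proof.* Write $\Phi=\Phi_0$, where $\Phi_j=\neg\exists y^{j+1}\Phi_{j+1}$ for $j<k$ and $\Phi_k$ is propositional. Let $Z_j$ consist of the variables $x,y^1,\dots,y^j$. The violation of $(*)$ implies $O\ne\emptyset$. Take
$$G=(\{\mathit{in}\}\times I)\cup(\{\mathit{out},\mathit{test}\}\times O),$$
and use $\mathit{out}$ and $\mathit{test}$ also for the formulas describing the first component of the tag. For an assignment $a$ to $Z_j$, put
$$B^a=\{\neg \mathit{out}\}\cup\{\mathit{test}\to\ell:\ell\text{ is a literal over }Z_j\text{ true under }a\}.$$
Let $\Gamma_2$ consist of $\neg\mathit{out}$ and all $\mathit{test}\to\ell$ for literals $\ell$ over $Z_k$. Let $\mathit{copy}_j\in\mathcal L_0$ say that $B_2=B^a$, where $a$ is the current assignment to $Z_j$. It has one short conjunct for each member of $\Gamma_2$. Below, $\pm$ is the sign that makes the connective true on $(I,O)$, and hence false on $(I\cup O,O)$.

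*Case 1: there is $t_0\in I\cap O$.* Let $c((d,t),b)=t$, except that $c((\mathit{test},t),0)=t_0$. Define the tag-free formulas
$$\omega_k=\Phi_k,\qquad\omega_j=\mathit{copy}_j\wedge\pm\heartsuit_2[c,\omega_{j+1}].$$
Consider a state with $B_2=B^a$. The states that agent 2 excludes have $\mathit{out}$ or $\mathit{test}$ tags. Their colors lie in $O$, and the $\mathit{out}$ tags realize all of $O$. The possible states are those with $\mathit{in}$ tags, which realize $I$, and those with $\mathit{test}$ tags that agree with $a$.

If no $\omega_{j+1}$-state agrees with $a$, the latter all have color $t_0$, and the profile is $(I,O)$. Otherwise the profile is $(I\cup O,O)$, because $\omega_{j+1}$ is tag-free. By downward induction, the assignments to $Z_j$ occurring in $\|\omega_j\|$ are exactly the models of $\Phi_j$. Take $\omega=\omega_0$.

If $r=1$, the color depends on $\omega_{j+1}$ only at the tag $(\mathit{test},1-t_0)$. So the argument can be written with a single occurrence of $\omega_{j+1}$, and the string $\omega$ has polynomial length.

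*Case 2: $k=1$.* Add $\mathit{test}\to\Phi_1$ to $\Gamma_2$ and to every $B^a$. Let $c((d,t),b)=t$ and $\omega=\mathit{copy}_0\wedge\pm\heartsuit_2[c,\top]$. When $B_2=B^a$, states with $\mathit{test}$ tags are possible iff $a$ extends to a model of $\Phi_1$. The profile is $(I\cup O,O)$ in that case and $(I,O)$ otherwise. ∎

These propositions give the classification.

**Theorem 2.** *Fix $n\geq2$ and a finite set $\mathcal F$ of connectives. Model checking $\mathcal L(\mathcal F)$-formulas in shared form is:*

1. *decidable in polynomial time with $2n$ NP queries, if all connectives in $\mathcal F$ are degenerate;*
2. *otherwise $\Delta_2^p$-complete, if all are of at-most type;*
3. *otherwise $\Delta_3^p$-complete, if all are of only type;*
4. *PSPACE-complete in all remaining cases.*

*In particular, it is $\Delta^p_3$-complete for $\mathcal L(\Box^o)$.*

*Proof.* In case 1, each connective is a Boolean combination of $\Box\bot$ and $\Box^c\bot$. It suffices to evaluate these two at $S_0$ for each agent. The upper bounds in cases 2 and 3 follow from Proposition 2 and Theorem 1, since expanding a fixed definition is linear in shared form. In case 4, recursive evaluation as in [13] takes polynomial space, also in shared form.

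For hardness in cases 2 and 3, we reduce from $\mathrm{MAX}_0$ and $\mathrm{MAX}_1$ respectively. Some $\omega\in\mathcal L(\mathcal F)$ represents $W$: in case 2 it is $\Phi$, and in case 3 it is given by Proposition 4. Apply Proposition 3 to a nondegenerate member of $\mathcal F$, with new tag atoms, and define
$$\lambda_j=\mathsf E\Big(\triangle_1\iota\wedge\omega\wedge x_j\wedge\bigwedge_{l<j}(x_l\leftrightarrow\lambda_l)\Big)\qquad(1\le j\le m).$$
By induction, at states with $B_1=\{\iota\}$, the formula $\lambda_j$ holds iff some element of $W$ begins with $w_1\dots w_{j-1}1$, that is, iff $w_j=1$. We evaluate $\lambda_m$, whose shared form has polynomial size, at such a state.

In case 4, some connective violates $(*)$ with $I\cap O\neq\emptyset$. Apply Case 1 of Proposition 4 to a closed QBF with any number of blocks. A state with $B_2=\{\neg\mathit{out}\}$ satisfies $\omega$ iff the QBF is true. ∎

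For example, "believing strictly less than $\xi$", defined as $\Box^c\neg\xi\wedge\neg\Box\xi$, falls under case 3. "Believing strictly more than $\xi$", defined as $\Box\xi\wedge\neg\Box^c\neg\xi$, falls under case 4.

The formulas $\lambda_j$ rely on sharing. When $\Box^c$ is available, a belief base can store the bits of $w$ instead.

**Theorem 3.** *For fixed $n\geq2$ and $k\ge0$, model checking $\mathcal L^{(k)}$-formulas is $\Delta^p_{k+2}$-complete, for strings as well as in shared form. In both representations, it is $\Delta_2^p$-complete for $\mathcal L(\Box^c)$ and $\Delta_3^p$-complete for $\mathcal L(\Box^c,\Box^o)$.*

*Proof.* Theorem 1 gives the upper bounds. We reduce from $\mathrm{MAX}_k$. Let $\omega=\Phi$ if $k=0$. Otherwise take the string $\omega$ of Proposition 4 for $\Box$, or for $\Box^o$ in the last claim. Put $\Gamma_1=\{\neg x_1,\dots,\neg x_m\}$ and
$$\psi_0=\omega,\qquad\psi_j=\omega\wedge\Box_1^c\neg\psi_{j-1}\wedge\bigwedge_{l\le j}(x_l\vee\triangle_1\neg x_l).$$
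These strings have polynomial length. We claim that the values of $x$ in $\|\psi_j\|$ are the elements of $W$ beginning with $w_1\dots w_j$.

This holds for $j=0$. Assume it for $j-1$. For $l\le j$ we then have $\neg x_l\in \mathit{Th}_1(\psi_{j-1})$ iff $w_l=0$, where the case $l=j$ uses the maximality of $w$. By Proposition 1, a string $a$ therefore occurs in $\|\psi_j\|$ iff $a\in W$ and $a_l\ge w_l$ for all $l\le j$. By maximality again, these inequalities must be equalities. This proves the claim.

Finally, at a state with $B_1=\{\neg x_m\}$, the formula $\neg\Box_1^c\neg\psi_m$ holds iff $w_m=1$. ∎

## 6 Only believing without sharing

It remains to consider $\mathcal L(\Box^o)$-formulas given as strings. A polynomial number of stages cannot each duplicate the previous stage. Moreover, $\Box^o_1\varphi$ loses all information about $\varphi$ unless some base defines $\|\varphi\|$ exactly. We shall therefore approach $w$ through a sequence of small sets, using a vocabulary that can define every small set.

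Fix an instance of $\mathrm{MAX}_1$ and an integer $s\ge1$. The first ingredient is the superimposed code of Kautz and Singleton [8].

**Proposition 5.** *In time polynomial in $m$ and $s$, one can write propositional strings $\tau_1(x),\dots,\tau_M(x)$ with the following property. If $A\subseteq\{0,1\}^m$, $|A|\le s$ and $a\notin A$, then some $\tau_u$ is true of $a$ and false throughout $A$.*

*Proof.* Take a field $F$ of characteristic 2 with $sm<|F|\le2sm$, and let $P_a(X)=\sum_la_lX^{l-1}$. Distinct polynomials of this form agree on fewer than $m$ points. Hence at some point of $F$, the polynomial $P_a$ differs from all $P_b$ with $b\in A$. Take the conditions $P_x(v)=v'$ for $v,v'\in F$. Each is a conjunction of $\log_2|F|$ parity conditions, and parity has formulas of quadratic length. ∎

The second ingredient is a random chain of sets, as in Valiant and Vazirani [20], which we search like a skip list [16]. Let $J=m+s+2$. For $1\le l\le J-2$, let $\pi_l(x)$ be the exclusive disjunction of a uniformly random subset of the $\tau_u$, these subsets being independent. For $1\le j\le J$, put
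$$H_j=\{0^m\}\cup\{a:\pi_l(a)=0\text{ whenever }j\le l\le J-2\}.$$
Each $H_j$ is defined by a string $\eta_j(x)$ of polynomial length, and $H_1\subseteq\dots\subseteq H_{J-1}=H_J=\{0,1\}^m$. Let
$$A_1=W\cap H_1,\qquad A_{j+1}=\{a\in W\cap H_{j+1}:a\ge\max A_j\}.$$
These sets are nonempty, $\max A_j=\max(W\cap H_j)$, and $A_J=\{w\}$.

**Proposition 6.** *With probability at least $1-J2^{-s}$, every $A_j$ has at most $s$ elements.*

*Proof.* Among any $s$ or fewer distinct strings, each satisfies some $\tau_u$ that the others falsify. So the values of $\pi_l$ on them are independent and uniform. In particular, $H_1\neq\{0^m\}$ with probability at most $2^m2^{-(J-2)}=2^{-s}$.

Let $1\le j\le J-2$ and condition on all $\pi_l$ with $l>j$, which determine $H_{j+1}$. If $|A_{j+1}|>s$, the $s$ largest elements of $W\cap H_{j+1}$ exceed $\max(W\cap H_j)$. They then lie outside $H_j$, so $\pi_j$ is $1$ on all of them. This has probability at most $2^{-s}$. A union bound concludes the proof. ∎

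**The construction.** For agent 2 we use Case 2 of Proposition 4, applied to $\Box^o$ at $(\emptyset,\{0\})$. It provides $\Gamma_2$ and a formula $\mathit{copy}$ expressing $B_2=B^{x(S)}$. Where $\mathit{copy}$ holds, $\Box_2^o\bot$ expresses $x(S)\in W$.

Take fresh atoms $e_1,\dots,e_J$ and put $\kappa_j=\bigwedge_{l>j}\neg e_l$. For $1\le j<J$, take a fresh block $z^j$ of $sm$ atoms, read as a list $z^j_1,\dots,z^j_s$ of strings. Write $z^{<j}$ for $z^1\dots z^{j-1}$. The *code* of a nonempty set of at most $s$ strings lists them in increasing order, and repeats the largest to fill the list. The formula $\mathit{code}(z^j)$ says that $z^j$ is a code.

Let $D_j$ consist of the literals over $z^{<j}$ and the formulas $\neg\tau_u(x)$. For the literals put $\mathit{sel}_j(\ell)=\ell$, and for the other formulas put $\mathit{sel}_j(\neg\tau_u(x))=\bigwedge_{b\le s}\neg\tau_u(z_b^j)$. Starting from $g_1=\mathit{copy}$, $h_1=\top$ and $\Lambda_0=\emptyset$, define for $1\le j<J$:
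$$\begin{aligned}
\Lambda_j&=\{\kappa_j,\ e_j\to g_j\}\cup\{e_j\to\delta:\delta\in D_j\},\\
g_{j+1}&=\mathit{copy}\wedge \mathit{code}(z^j)\wedge\triangle_1\kappa_j\wedge\triangle_1(e_j\to g_j)\wedge\bigwedge_{\delta\in D_j}\big(\triangle_1(e_j\to\delta)\leftrightarrow \mathit{sel}_j(\delta)\big),\\
h_{j+1}&=\kappa_j\vee\Big(\triangle_1h_j\wedge\bigwedge_{\alpha\in\Lambda_{j-1}}\neg\triangle_1\alpha\Big).
\end{aligned}$$
The vocabulary $\Gamma_1$ is the union of the pairwise disjoint sets $\Lambda_1,\dots,\Lambda_{J-1}$ and $\{h_1,\dots,h_{J-1}\}$. Informally, $g_{j+1}$ puts a guess for stage $j$ into agent 1's base, and the formulas $h_l$ remove the guesses for earlier stages.

Finally, let $\nu_j=\kappa_j\wedge h_1\wedge\dots\wedge h_j$ and
$$\begin{aligned}
\varphi_1&=\nu_1\wedge\big(e_1\to(g_1\wedge\Box_2^o\bot\wedge\eta_1)\big),\\
\varphi_{j+1}&=\nu_{j+1}\wedge\big(e_{j+1}\to(g_{j+1}\wedge\Box_2^o\bot\wedge\eta_{j+1}\wedge x\ge z_s^j\wedge\Box_1^o\varphi_j)\big).
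\end{aligned}$$
Comparisons and $\mathit{code}$ have formulas of polynomial length. The string $g_{j+1}$ contains one copy of $g_j$. The string $h_{j+1}$ contains one copy of $h_j$ and one of each member of $\Lambda_{j-1}$. The string $\varphi_{j+1}$ contains one copy of $\varphi_j$. Hence all these strings, including the vocabularies, have polynomial length.

Call a state of $\mathbf S_\Gamma$ *$j$-regular* if it satisfies $\nu_j\wedge e_j\wedge g_j$. For a value $\zeta$ of $z^{<j}$ and a set $A\subseteq\{0,1\}^m$, let
$$X_j(\zeta,A)=\|\nu_j\wedge\neg e_j\|\ \cup\ \{S: S\text{ is $j$-regular},\ z^{<j}(S)=\zeta,\ x(S)\in A\}.$$

**Proposition 7.**

1. *For every sequence $\zeta$ of $j-1$ codes and every $a\in\{0,1\}^m$, some $j$-regular state has $z^{<j}=\zeta$ and $x=a$.*
2. *If $S$ is $(j+1)$-regular and $z^j(S)$ codes $A$, then its base $B_1$ satisfies $\|B_1\|=X_j(z^{<j}(S),A)$.*
3. *Suppose that $A_1,\dots,A_J$ have at most $s$ elements each, and let $\zeta_j$ list the codes of $A_1,\dots,A_{j-1}$. Then $\|\varphi_j\|=X_j(\zeta_j,A_j)$ for all $j$.*

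*Proof.* (1) Choose a valuation with the required values in which $e_j$ is the only true $e$-atom. Let $B_2=B^a$. If $j=1$, let $B_1=\emptyset$. Otherwise let $B_1$ consist of $h_1,\dots,h_{j-1}$, $\kappa_{j-1}$, $e_{j-1}\to g_{j-1}$, and those $e_{j-1}\to\delta$ for which $\mathit{sel}_{j-1}(\delta)$ is true. Then $\kappa_j$ and $g_j$ hold. For $2\le l\le j$, the base contains $h_{l-1}$ and is disjoint from $\Lambda_{l-2}$, so $h_l$ holds too.

(2) Since $e_{j+1}$ is true at $S$, the formulas $\kappa_1,\dots,\kappa_j$ are false there. So $h_2,\dots,h_{j+1}$ force $B_1$ to contain $h_1,\dots,h_j$ and to be disjoint from $\Lambda_1,\dots,\Lambda_{j-1}$. By $g_{j+1}$, the set $B_1\cap\Lambda_j$ consists of $\kappa_j$, $e_j\to g_j$, and the formulas $e_j\to\delta$ with $S\models \mathit{sel}_j(\delta)$.

The remaining members of $\Gamma_1$ are the formulas $h_l$ and the members of $\Lambda_l$, for $l>j$. They all follow from $\kappa_j$, so their presence does not affect $\|B_1\|$. The selected literals say that $z^{<j}$ has the value $z^{<j}(S)$. The selected formulas $\neg\tau_u$ are those true throughout $A$, and by Proposition 5 their conjunction defines $A$. This gives the equality.

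(3) The case $j=1$ is immediate. For the inductive step, the sets $\|\varphi_{j+1}\|$ and $X_{j+1}(\zeta_{j+1},A_{j+1})$ agree on all states that are not $(j+1)$-regular. Let $S$ be $(j+1)$-regular, with $z^{<j}(S)=\zeta$ and with $z^j(S)$ coding $A$. By item 2 and the induction hypothesis,
$$S\models\Box_1^o\varphi_j\iff X_j(\zeta,A)=X_j(\zeta_j,A_j).$$
By item 1, the set $X_j(\zeta_j,A_j)$ contains a $j$-regular state, so equality forces $\zeta=\zeta_j$. By item 1 again, it then forces $A=A_j$. Thus $\Box_1^o\varphi_j$ holds at $S$ iff $z^{<j+1}(S)=\zeta_{j+1}$. In that case $z_s^j(S)=\max A_j$, and the other conjuncts say exactly that $x(S)\in A_{j+1}$. ∎

**Theorem 4.** *For fixed $n\ge2$, model checking $\mathcal L(\Box^o)$-formulas, with the formula and vocabularies given as strings, is $\Delta_3^p$-complete under randomized polynomial-time many-one reductions. On instances of $\mathrm{MAX}_1$ of length $N$, the error probability is below $2^{-N}$.*

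*Proof.* Membership is Theorem 1. Take $s=2N+4$, so that $J2^{-s}<2^{-N}$. Let $S_0$ have empty bases. At $S_0$, the formula $\neg\Box_1^o\neg\psi$ says that $\|\psi\|\ne\emptyset$. Suppose that the event of Proposition 6 occurs. Since $A_J=\{w\}$, items 1 and 3 of Proposition 7 show that
$$S_0\models\neg\Box_1^o\neg(\varphi_J\wedge e_J\wedge x_m)\iff w_m=1.\qquad∎$$

## 7 Symbolic extension

We now show that the $\Delta^p_3$ upper bound for only believing does not depend on belief bases. A *symbolic model* is a Kripke model whose set of states is a subset of $\{0,1\}^N$ given by a circuit, and whose relations are given by circuits $R_i(u,v)$. The bits of a state are the values of its atoms. This is a circuit version of the representations in [3]. The formula $\Box_i^o\varphi$ holds at $u$ iff the $R_i$-successors of $u$ are exactly the $\varphi$-states.

There is no longer a canonical candidate such as $\mathit{Th}_i(\varphi)$. We find a candidate by the halving method from exact learning [4] (see also [5]), combined with the hashing of Sipser [18] and Stockmeyer [19]. We recall the latter in the form that we need.

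**Proposition 8.** *Let a circuit describe sets $Y_t\subseteq\{0,1\}^N$, indexed by $t\in\{0,1\}^{N+1}$, and let $b>0$ be rational. There is a coNP predicate $\mathit{small}(\sigma,b,Y_t)$, with $\sigma$ of polynomial length, such that:*

1. *$\mathit{small}(\sigma,b,Y_t)$ implies $|Y_t|\le1.1\,b$;*
2. *a single $\sigma$ satisfies $\mathit{small}(\sigma,b,Y_t)$ for all $t$ with $|Y_t|\le b$.*

*Proof.* If $b<1$, use the predicate "$Y_t$ is empty". Otherwise take the least $d\geq1$ with $4q\le1.1^d$, where $q=(d+1)N+2$, and the least $l$ with $2^{l-1}\ge b^d$. Let $\sigma$ range over $q$-tuples of linear maps $\mathbb F_2^{dN}\to\mathbb F_2^l$. The predicate says that, for each element of the Cartesian power $Y_t^d$, some map in $\sigma$ distinguishes it from all other elements of $Y_t^d$.

A failure is witnessed by one element and $q$ collisions, so the predicate is in coNP. If it holds, then $|Y_t|^d\le q2^l\le4qb^d\le(1.1\,b)^d$. If $|Y_t|\le b$, a random map fails for a given element with probability at most $1/2$. By a union bound over elements and indices, a random $\sigma$ violates item 2 with probability at most $2^{dN}2^{N+1}2^{-q}<1$. ∎

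**Proposition 9.** *Let $P$ be a predicate on the states of a symbolic model, given by a circuit with SAT gates. In polynomial time with a $\Sigma_2^p$ oracle, one can find a state $u$ such that $R_i(u,v)=P(v)$ for all states $v$, or report that there is none.*

*Proof.* We maintain a list of pairs $(v,P(v))$, initially empty. Let $Y$ be the set of states $u$ with $R_i(u,v)=P(v)$ for all listed $v$. It contains every solution and is described by an ordinary circuit. If $Y$ is empty, we report that there is no solution.

Otherwise we compute an integer $b$ with $b\le|Y|\le1.1\,b$. To do so, consider the query $\exists\sigma\,\mathit{small}(\sigma,b,Y)$. It is true for $b=2^N$, and we regard it as false for $b=0$. Binary search finds $b$ such that it is true at $b$ and false at $b-1$. This $b$ has the required property.

For a state $v$ and a bit $c$, let $Y_{v,c}=\{u\in Y:R_i(u,v)=c\}$. With $u$ and $v$ ranging over states, ask
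$$\exists v\,\exists\sigma\ \ \mathit{small}(\sigma,\,0.7\,b,\,Y_{v,P(v)}).$$
This is a $\Sigma_2^p$ query. If the answer is yes, we find $v$ by prefix search, add $(v,P(v))$ to the list and repeat. The new set has at most $0.77\,b\le0.77\,|Y|$ elements, so the number of rounds is linear in $N$.

If the answer is no, then every state $v$ satisfies $|Y_{v,P(v)}|>0.7\,b$, and hence $|Y_{v,1-P(v)}|<0.4\,b$. We now ask
$$\exists u\,\exists\sigma\,\forall v\ \ \mathit{small}(\sigma,\,0.4\,b,\,Y_{v,1-R_i(u,v)}).$$
This query does not evaluate $P$, so it is in $\Sigma_2^p$ as well. Every solution $u$ is a witness, by item 2 of Proposition 8. Conversely, if $u$ is a witness, then $|Y_{v,1-R_i(u,v)}|\le0.44\,b$ for every $v$. This forces $1-R_i(u,v)\ne P(v)$, so $u$ is a solution. Prefix search finds a witness if one exists. ∎

**Theorem 5.** *Over symbolic models, model checking formulas built from atoms, Boolean connectives and the operators $\Box_i^o$ is in $\Delta_3^p$. For $n\geq2$ and formulas in shared form, it is $\Delta_3^p$-complete.*

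*Proof.* Process the subformulas $\Box_i^o\psi$ from the inside out. When we reach one, $\psi$ has become a circuit over atoms and coNP predicates, so Proposition 9 applies. If it finds no state, replace $\Box_i^o\psi$ by $\bot$. If it finds $u$, replace it by the coNP predicate "has the same $R_i$-successors as $u$", whose size does not depend on $\psi$. Finally, evaluate the resulting circuit at the given state. Hardness follows from Theorem 2, since the bit encoding of $\mathbf S_\Gamma$ is a symbolic model. ∎

In a symbolic model, $\Box_i^c$ is the ordinary box of the complemented circuit, so it is PSPACE-hard by itself. Its $\Delta_2^p$ bound in Theorem 3 is thus an advantage of belief bases over general symbolic models.

## 8 Dynamic extension

We return to belief bases and add the private expansion operators of [13]. The formula $[+_i\alpha]\varphi$ holds at $S$ iff $\varphi$ holds after $\alpha$ is added to $B_i$. The context remains $\mathbf S_\Gamma$, even if $\alpha\notin\Gamma_i$. We give $[+_i\alpha]\varphi$ the rank of $\varphi$.

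**Theorem 6.** *For fixed $n\ge2$ and $k\geq0$, and formulas given as strings, model checking $\mathcal L^{(k)}$ extended with private expansion is $\Delta^p_{k+2}$-complete.*

*Proof.* Hardness is Theorem 3. For membership, give the algorithm of Figure 1 an extra argument $(E_i)_{i\in \mathit{Agt}}$ recording the pending expansions. The case $[+_i\alpha]\psi$ adds $\alpha$ to $E_i$ and continues with $\psi$. In an $\mathcal L_0$-formula, each outermost $\triangle_i\alpha$ with $\alpha\in E_i$ becomes $\top$.

The argument $\psi$ of a static modality is processed with no pending expansions. The case of $\mathsf U$ is unchanged. With $\varepsilon=\bigwedge E_i$, the other cases are as follows.

- For $\Box_i\psi$, return $\Box_i(\varepsilon\to\mathrm{flat}(\psi))$.
- For $\Box_i^c\psi$, return $\mathit{sub}_i(\mathit{Th}_i(\neg\psi))$ if $\|\neg\psi\|\subseteq\|\varepsilon\|$, and $\bot$ otherwise.
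- For $\Box_i^o\psi$, let $C=\mathit{Th}_i(\psi)$. Return $\mathit{sub}_i(C)\wedge\Box_i(\varepsilon\to\bigwedge C)$ if $\|C\cup E_i\|=\|\psi\|$, and $\bot$ otherwise.

The first two cases follow from $\|B_i\cup E_i\|=\|B_i\|\cap\|\varepsilon\|$. For the third, $\|B_i\cup E_i\|=\|\psi\|$ implies $B_i\subseteq C$ and
$$\|\psi\|\subseteq\|C\cup E_i\|\subseteq\|B_i\cup E_i\|=\|\psi\|,$$
so the test succeeds and the returned formula holds. Conversely, that formula implies $\|B_i\cup E_i\|=\|C\cup E_i\|$.

Each occurrence of a subformula is visited once, and box depths are as before. So the analysis of Theorem 1 applies. ∎

The restriction to strings matters here. In a closed prenex QBF, replace each variable $p$ by $\triangle_1p$, and each $\forall p\,\psi$ by $\psi\wedge[+_1p]\psi$, treating $\exists$ dually. The result has linear size in shared form, and holds at a state with empty bases iff the QBF is true.

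## 9 Conclusion

Over finite vocabularies, only believing can be nested to any depth without taking model checking beyond $\Delta_3^p$. Unless the polynomial hierarchy collapses, the PSPACE-hardness found in [13] requires unboundedly long chains of "at least" operators that no other modality interrupts. The algorithm of Figure 1 makes at most $|\Gamma_i|+1$ oracle calls for each operator $\Box_i^o$ or $\Box_i^c$. We have not implemented it.

Three questions remain open. We do not know whether the reduction of Theorem 4 can be made deterministic. Theorem 2 does not cover connectives whose definitions mix agents or nest modalities. Finally, our upper bounds do not cover introspective semantics in which "at most" ranges only over states that preserve the agent's own beliefs.
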